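\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\dens}[1]{|#1\rangle\!\langle#1|}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\coh}{coh}

\title{\textbf{Quantum versus Classical Proper PAC Learning\\ for Every Concept Class}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nayak and Sinha showed that proper PAC learning with error $\eps$ can require a factor $\log(1/\eps)$ more quantum samples than improper learning. Their proof applies to particular concept classes whose domains are padded to exponential size.

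We show that classical lower bounds for proper learning carry over to quantum samples for \emph{every} concept class, without padding. For a class of VC dimension $d$ and $B\ge d$, a proper quantum learner with error $\eps$ and $B/\eps$ samples yields a proper classical learner with error $O(\beta)$ and $O(B/\beta)$ samples, whenever $\beta\ge\eps\log^*(1/\eps)$. The factor $\log^*(1/\eps)$ is optimal. We also show that the unpadded Coupon Collector class already gives the Nayak--Sinha separation, for every $d\ge1$.

With no slack in the error, quantum samples can remove the entire cost of being proper. We construct classes for which proper learning takes $O(d/\eps)$ quantum samples but $\Omega(\frac d\eps\log\frac1\eps)$ classical samples.
\end{abstract}

\section{Introduction}

A PAC learner~\cite{Val} receives samples from an unknown distribution, labeled by an unknown concept from a known class. With probability $1-\delta$ it must output a hypothesis with error at most $\eps$. For a non-trivial class of VC dimension $d$, and for $\eps<1/20$ and $\delta\le1/4$, this takes
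\begin{equation}\label{eq-improper}
\Theta\left(\frac{d+\log(1/\delta)}{\eps}\right)
\end{equation}
samples~\cite{EHKV,Han}. Arunachalam and de Wolf~\cite{AW} proved that the answer is the same for the quantum samples of Bshouty and Jackson~\cite{BJ}.

A learner is \emph{proper} if its hypothesis belongs to the class. Let $M(\eps,\delta)$ and $Q(\eps,\delta)$ be the classical and quantum sample complexities of proper learning. We omit $\delta$ when it equals $1/2$. Outputting any consistent concept gives~\cite{BEHW}
\begin{equation}\label{eq-erm}
Q(\eps,\delta)\le M(\eps,\delta)=O\left(\frac{d\log(1/\eps)+\log(1/\delta)}{\eps}\right).
\end{equation}
Where $M$ lies between these two rates depends on the class. Bousquet, Hanneke, Moran, and Zhivotovskiy~\cite{BHMZ} related it to the dual Helly number.

The standard example that attains~\eqref{eq-erm} classically is the Coupon Collector class $\cC_{n,d}$. Up to exchanging the labels, it consists of the indicators of all $d$-subsets of $[n]$. Arunachalam, Belovs, Childs, Kothari, Rosmanis, and de Wolf~\cite{ABC} found that its classically hard instances for $d=1$ are easy with quantum samples. They asked whether proper and improper quantum learning ever differ. Nayak and Sinha answered this question.

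\begin{theorem}[\cite{NS}, Theorem 1.3]\label{thm-ns}
Let $d\ge5$ and $\eps<1$. Some concept class has $Q(\eps,\delta)=\Omega(\frac d\eps\log\frac1\eps+\frac1\eps\log\frac1\delta)$ and is improperly learnable with $O(\frac d\eps+\frac1\eps\log\frac1\delta)$ quantum samples.
\end{theorem}

Their construction replaces each point in the domain of $\cC_{n,d}$ by $k^{\Theta(k\log(1/\eps))}$ copies, where $k=\Theta(d/\eps)$. It gives no bound for a class specified in advance, including $\cC_{n,d}$ itself. To our knowledge, it has remained the only lower bound on $Q$ beyond~\eqref{eq-improper}.

Our main result applies to every class on a finite domain. Let $\Log x=\max\{1,\ln x\}$, let $\Log^{(j)}$ be its $j$-fold iterate, and let $\log^*x$ be the least $j\ge1$ with $\Log^{(j)}x=1$.

\begin{theorem}\label{thm-main}
There is an absolute constant $C$ such that the following holds for every concept class of VC dimension $d\ge1$. For all $\eps,\delta\in(0,1/2]$, every integer $j\ge1$, and every $\beta\in[j\eps,1]$,
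\[
\beta\,M(C\beta,\delta)\ \le\ C\left(\big(d+\eps\,Q(\eps)\big)\Log^{(j+1)}\frac1\eps+\ln\frac1\delta\right).
\]
\end{theorem}

For $j=1$, the theorem says that a constant factor of slack in the error limits the quantum advantage to $O(\log\log(1/\eps))$. For $j=\log^*(1/\eps)$ the iterated logarithm equals $1$, and we obtain the following.

\begin{corollary}\label{cor-main}
For every non-trivial class, $\eps<1/20$, and $\delta\le1/4$, the following hold with absolute constants.
\begin{enumerate}
\item $\eps\,Q(\eps,\delta)=\Omega(\beta\,M(\beta,\delta))$ whenever $C\eps\log^*(1/\eps)\le\beta\le1$.
\item $Q(\eps,\delta)=\Theta(M(\eps,\delta))$ for all $\eps$ below a threshold that depends only on the class.
\end{enumerate}
\end{corollary}

The same method determines the complexity of the unpadded class.

\begin{theorem}\label{thm-cc}
For $d\ge1$, $n\ge3d$, $\eps\le d/(64n)$, and $\delta\le1/4$, the class $\cC_{n,d}$ has
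\[
Q(\eps,\delta)=\Theta\left(\frac d\eps\log\frac nd+\frac1\eps\log\frac1\delta\right).
\]
\end{theorem}

With $n=\lfloor d/(64\eps)\rfloor$, this gives Theorem~\ref{thm-ns} for all $d\ge1$, on a domain of size $O(d/\eps)$.

The trade-off in Theorem~\ref{thm-main} is optimal up to a constant factor in $j$.

\begin{theorem}\label{thm-tight}
There is an absolute integer constant $C'$ with the following property. Let $j\ge2$ be an integer, let $\delta\in(0,1/4]$, and suppose that $\Log^{(C'j)}(1/\eps)\ge j$. Then some non-trivial class has
\[
M(j\eps)\ \ge\ Q(\eps,\delta)\,\Log^{(C'j)}\frac1\eps .
\]
\end{theorem}

For small $\eps$ we may take $j=\lfloor\log^*(1/\eps)/(2C')\rfloor$. Thus the factor $\log^*(1/\eps)$ in Corollary~\ref{cor-main} cannot be replaced by $o(\log^*(1/\eps))$. If both learners must achieve exactly the same error, the gap can be as large as~\eqref{eq-improper} and~\eqref{eq-erm} permit.

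\begin{theorem}\label{thm-gap}
For every sufficiently small $\eps$, every $\delta>0$, and all $d\ge d_0(\eps,\delta)$, some class of VC dimension at most $d$ has
\[
Q(\eps,\delta)=O\left(\frac d\eps\right)\qquad\text{and}\qquad M(\eps)=\Omega\left(\frac d\eps\log\frac1\eps\right),
\]
with absolute constants.
\end{theorem}

We know of no earlier asymptotic saving from quantum samples alone in distribution-free realizable PAC learning. The saving due to Salmon, Strelchuk, and Gur~\cite{SSG} uses a state-preparation unitary and its inverse. Isogai, Yoshida, and Murao~\cite{IYM} showed that the inverse is needed there. All our results concern sample complexity only, and the classes in the last two theorems are random.

The proof of Theorem~\ref{thm-main} replaces padding by random amplitudes. A PAC learner must succeed for every distribution, so we may multiply each amplitude by an independent factor in $[1,2]$. This hides the zero amplitudes almost as well as classical sampling does. The loss is a factor $\log(1/\lambda)$ on points whose expected number of occurrences $\lambda$ is small. Consequently, a proper quantum learner forces the following property of its class: if classical samples of some size can be fitted well, so can samples that are exponentially larger, measured in units of the learner's sample size. The fitting error grows by about $\eps$. After $\log^*(1/\eps)$ such steps we reach the range of uniform convergence, and a minimax argument produces the classical learner.

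Several ingredients come from earlier work. The passage to coherent states is standard~\cite{AL}. Our Cauchy--Schwarz step is modelled on the bound of Barnum and Knill~\cite{BK}, extended to score functions by Mishra, Lami, and Wilde~\cite{MLW}. Lemma~\ref{lem-overlap} adapts the conditioning argument of Rawal and Zhivotovskiy~\cite{RZ}, which builds on~\cite{Sim,AHLZ}. We need it for inconsistent hypotheses and fractional powers. Lemma~\ref{lem-spread} follows the planting proof of the spread lemma by Mossel, Niles-Weed, Sun, and Zadik~\cite{MNSZ}. The classical learner subsamples as in bagging~\cite{Lar}, and the quantum learners build on the measurement of~\cite{ABC}.

\paragraph{Organization of the paper.}
Section~\ref{sec-prelim} fixes notation. Section~\ref{sec-lift} proves Theorem~\ref{thm-main}, its corollary, and Theorem~\ref{thm-cc}. Sections~\ref{sec-tight} and~\ref{sec-gap} prove Theorems~\ref{thm-tight} and~\ref{thm-gap}. Appendix~\ref{app-mode} contains a spectral estimate, and Appendix~\ref{app-classical} contains the facts about classical samples used in Section~\ref{sec-lift}.

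\section{Preliminaries}\label{sec-prelim}

\paragraph{General notation.}
The domain $X$ is finite, and $Z=X\times\{0,1\}$. A \emph{measure} on $Z$ is a non-negative vector $\nu$, and $\nu(A)=\sum_{z\in A}\nu_z$. Multisets are integer-valued measures. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\paragraph{PAC model.}
Fix a class $\cC\subseteq\{0,1\}^X$. It is \emph{non-trivial} if two distinct concepts agree at some point. Define
\[
E_c=\{(x,y)\in Z:c(x)\ne y\},\qquad \opt(\nu)=\min_{c\in\cC}\nu(E_c).
\]
The family of \emph{error sets} $E_c$ has the same VC dimension as $\cC$. A learner faces an unknown distribution $D$ on $Z$ with $D(E_c)=0$ for some target $c\in\cC$. The error of a hypothesis $g$ is $D(E_g)$. A classical sample is a draw from $D$, and a quantum sample is the state $\ket{\psi_D}=\sum_z\sqrt{D_z}\ket z$.

\paragraph{Validation.}
Suppose a list of $k$ hypotheses contains one with error at most $\beta$. By the Chernoff bound, $O(\ln(2k/\delta)/\beta)$ fresh classical samples suffice to select one with error at most $4\beta$, with probability $1-\delta$. If the list contains the target, they suffice for error $\beta$.

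\paragraph{Poisson samples.}
We write $U\sim\Po(\nu)$ if the $U_z$ are independent Poisson variables with means $\nu_z$. If a matrix $L$ has operator norm at most $1$, the operators $L^*\dens yL$ extend to a measurement. The \emph{$L$-measurement at rate $t$} applies it to a Poisson number of quantum samples with mean $t$. The counts of the outcomes $y$ are then independent Poisson variables with means $t|\langle y|L\ket{\psi_D}|^2$. Taking $L=\id$ gives a classical sample at rate $t$. Our algorithms abort if a Poisson sample size exceeds twice its mean.

\paragraph{Overlaps.}
For a random set $E\subseteq Z$, put $p(S)=\Pr[S\subseteq E]$. For a tuple $x$, let $p(x)$ refer to the set of its entries. Define
\[
\Phi_\alpha(\nu)=\sum_{k\ge0}\frac1{k!}\sum_{x\in Z^k}\nu_{x_1}\cdots\nu_{x_k}\,p(x)^\alpha
=\sum_{S\subseteq Z}p(S)^\alpha\prod_{z\in S}(e^{\nu_z}-1).
\]
For a random concept $c$ we take $E=E_c$. If $E'$ is an independent copy of $E$, and if $V\sim\Po(\nu)$ and $a\ge0$, then
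\begin{equation}\label{eq-phi}
\Phi_2(\nu)=\E\,e^{\nu(E\cap E')},\qquad \E\,\Phi_\alpha(aV)=\Phi_\alpha\big((e^a-1)\nu\big).
\end{equation}
For $\alpha\le2$, conditioning $E$ on an event of probability at least $1/2$ multiplies $\Phi_\alpha$ by at most $4$.

\section{Lower bounds without padding}\label{sec-lift}

We first derive from a quantum learner a bound on $\opt$ for arbitrary measures, which need not be consistent with any concept. We then iterate this bound and turn the result into a classical learner.

\subsection{An ensemble with random amplitudes}

For $a\ge0$, let $\ket{\coh(a)}=e^{-a^2/2}\sum_{i\ge0}a^i\ket i/\sqrt{i!}$ be the coherent state in $\ell^2$. Thus $\ket{\coh(0)}$ is the vacuum $\ket0$. Put
\[
\sigma(\lambda)=\E\,\dens{\coh(\xi\sqrt\lambda)},\qquad \xi\text{ uniform in }[1,2].
\]
The next lemma, proved in Appendix~\ref{app-mode}, locates the vacuum in the spectrum of this state.

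\begin{lemma}\label{lem-mode}
Let $(\ket{e_i})_{i\ge0}$ be an orthonormal eigenbasis of $\sigma(\lambda)$ with eigenvalues $\sigma_i$, the largest being $\sigma_0$. Let $I$ be a random index with $\Pr[I=i]=|\langle e_i|0\rangle|^2$. Then $\sigma_I>0$ almost surely, and $\sigma_0\ge e^{-4\lambda}$. If $s\in(0,1/4]$ and $\lambda\ge e^{-1/s}$, then
\[
\E\big[\sigma_I^{-2s}\,\one(I\ne0)\big]\le e^{C_1\lambda}-1,
\]
where $C_1\ge10$ is an absolute constant.
\end{lemma}

Quantum learners enter the proof only through the following inequality.

\begin{lemma}\label{lem-key}
Let $t\ge Q(\eps)$ be a positive integer, $s\in(0,1/4]$, and $\tau>0$. Let $\lambda$ be a measure with $\lambda(Z)\le t$ whose non-zero entries are at least $e^{-1/s}$. For every random concept $c\in\cC$,
\[
\tau\opt(\lambda)\le16\tau\eps t+\frac12\ln\Phi_2\big((2\tau+8)\lambda\big)+\frac1{2s}\ln\Phi_{1+s}(C_1\lambda)+O(1/s).
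\]
\end{lemma}

\begin{proof}
Choose $z_0\in Z$ with $\Pr[z_0\notin E_c]\ge1/2$, and condition $c$ on this event. The change in $\Phi$ is absorbed by the last term. Let $q$ be the resulting law of $c$. Let $c'$ be an independent copy, and write $F=E_c\cap E_{c'}$.

\emph{The ensemble.} Take one copy of $\ell^2$ for each $z\in Z$. Put $\sigma_z=\sigma(\lambda_z)$ for $z\ne z_0$, and $\sigma_{z_0}=\dens{\coh(2\sqrt t)}$. Define
\[
\sigma=\bigotimes_z\sigma_z,\qquad \rho_c=\bigotimes_{z\in E_c}\dens0\otimes\bigotimes_{z\notin E_c}\sigma_z .
\]
The state $\rho_c$ is a mixture of states $\bigotimes_z\ket{\coh(\sqrt{\Lambda_z})}$. Each measure $\Lambda$ vanishes on $E_c$, dominates $\lambda$ elsewhere, and has $4t\le\Lambda(Z)\le8t$.

Under the usual identification of this space with $\bigoplus_k\mathrm{Sym}^k(\mathbb C^Z)$, such a state equals $e^{-\Lambda(Z)/2}\bigoplus_k\sqrt{\Lambda(Z)^k/k!}\,\ket{\psi_D}^{\otimes k}$, where $D=\Lambda/\Lambda(Z)$. Measure $k$. By Chebyshev's inequality, $k\ge t$ with probability at least $1/2$, and in that case run the learner. This defines a measurement $(M_g)_{g\in\cC}$ whose outcome on each $\rho_c$ satisfies
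\begin{equation}\label{eq-success}
\lambda(E_g\setminus E_c)\le8\eps t
\end{equation}
with probability at least $1/4$.

\emph{Truncation.} Let $\sigma_{z,i}$ and $\ket{e_{z,i}}$ be the eigenvalues and eigenvectors of $\sigma_z$. Choose phases so that $a_{z,i}=\langle e_{z,i}|0\rangle\ge0$. Let $I=(I_z)$ be independent indices with $\Pr[I_z=i]=a_{z,i}^2$, independent of $c,c'$. Put
\[
w_F(I)=\prod_{z\in F}\sigma_{z,I_z}^{-1},\qquad Y(c,I)=\E_{c'}\big[e^{\tau\lambda(F)}w_F(I)\big].
\]
Note that $Y$ depends on $I$ only through its coordinates in $E_c$.

Let $\zeta_z=\sigma_{z,I_z}^{-2}\one(I_z\ne0)$. For $z\ne z_0$, Lemma~\ref{lem-mode} gives $\sigma_{z,I_z}^{-2}\le e^{8\lambda_z}(1+\zeta_z)$ and $\E\zeta_z^s\le e^{C_1\lambda_z}-1$. Both are trivial if $\lambda_z=0$. By Cauchy--Schwarz, $Y^2\le Y_1Y_2$, where
\[
Y_1=\E_{c'}e^{(2\tau+8)\lambda(F)},\qquad
Y_2=\E_{c'}\prod_{z\in F}(1+\zeta_z)=\sum_{S\subseteq E_c}p(S)\prod_{z\in S}\zeta_z .
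\]
We have $\E Y_1=\Phi_2((2\tau+8)\lambda)$. Subadditivity of $x\mapsto x^s$ gives $\E Y_2^s\le\Phi_{1+s}(C_1\lambda)$. By Markov's inequality, $\Pr[Y>y_0]\le1/256$ for
\[
y_0=\big(512\,\Phi_2((2\tau+8)\lambda)\big)^{1/2}\big(512\,\Phi_{1+s}(C_1\lambda)\big)^{1/(2s)}.
\]

Expand the vacuum on $E_c$ in the product eigenbasis, and delete the terms $i$ with $Y(c,i)>y_0$. Let $\tilde\rho_c$ be $\rho_c$ with this unnormalised vector in place of the vacuum. The deleted part has norm $\Pr[Y>y_0\mid c]^{1/2}$, which averages to at most $1/16$. The probability of any event changes by at most twice this norm. So under $\tilde\rho_c$, the event~\eqref{eq-success} has average weight at least $1/8$.

\emph{Inner products.} For $q(c)>0$, put $X_c=\sigma^{-1/4}\tilde\rho_c\sigma^{-1/4}$. This is a Hilbert--Schmidt operator, since its factors outside $E_c$ are $\sigma_z^{1/2}$ and the retained terms have $w_{E_c}\le y_0/q(c)$. Its entries in the product eigenbasis are non-negative. Apart from the truncation indicators, the product $X_c(i,i')X_{c'}(i,i')$ has the following factor at $z$:
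\[
\frac{a_{z,i_z}^2a_{z,i'_z}^2}{\sqrt{\sigma_{z,i_z}\sigma_{z,i'_z}}}\ \text{ on }F,\qquad
a_{z,i_z}^2\one(i_z=i'_z)\ \text{ on }E_c\triangle E_{c'},\qquad
\sigma_{z,i_z}\one(i_z=i'_z)\ \text{ elsewhere}.
\]
Drop the indicators belonging to $c'$ and sum over $i,i'$. Let $I'$ be $I$ with its coordinates in $F$ resampled, and let $f(I)=\one(Y(c,I)\le y_0)\sqrt{w_F(I)}$. We get
\[
\Tr(X_cX_{c'})\le\E_{I,I'}[f(I)f(I')]\le\E_I[f(I)^2].
\]
Therefore
\begin{equation}\label{eq-gram}
\E_{c,c'}\big[e^{\tau\lambda(F)}\Tr(X_cX_{c'})\big]\le\E[Y\one(Y\le y_0)]\le y_0 .
\end{equation}

\emph{The score.} The kernel $e^{\tau\lambda(E_g\cap E_c)}$ is the entrywise exponential of a Gram matrix, so it equals $\langle v_g,v_c\rangle$ for some real vectors $v_c$. Put $u_g=v_g/\|v_g\|$. Then
\[
\langle u_g,v_c\rangle=\exp\big(\tau\lambda(E_g)/2-\tau\lambda(E_g\setminus E_c)\big).
\]
Let $N_g=\sigma^{1/4}M_g\sigma^{1/4}$, so that $\Tr(M_g\tilde\rho_c)=\Tr(N_gX_c)$. By~\eqref{eq-success} and Cauchy--Schwarz,
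\[
\tfrac18e^{\tau\opt(\lambda)/2-8\tau\eps t}
\le\sum_{g,c}q(c)\langle u_g,v_c\rangle\Tr(N_gX_c)
\le\Big\|\sum_gu_g\otimes N_g\Big\|_2\,\Big\|\sum_cq(c)\,v_c\otimes X_c\Big\|_2 .
\]
The $N_g$ are positive and sum to $\sigma^{1/2}$. Hence the square of the first norm is at most $\sum_{g,g'}\Tr(N_gN_{g'})=1$. The square of the second is at most $y_0$, by~\eqref{eq-gram}. Taking logarithms completes the proof.
\end{proof}

\subsection{Relation to classical samples}

For a distribution $\mu$ on $Z$ and $m>0$, let $g_m(\mu)$ be the least median of $\opt(U)/m$, where $U\sim\Po(m\mu)$. This is the typical error of the best fit to a sample at rate $m$. We use three classical lemmas, proved in Appendix~\ref{app-classical}.

\begin{lemma}\label{lem-dev}
Let $U\sim\Po(\nu)$, $W\subseteq Z$, and $y\ge0$. With probability at least $1-e^{-y}$, every $c\in\cC$ satisfies
\[
\sqrt{\nu(E_c\cap W)}\le\sqrt{U(E_c\cap W)}+O\Big(\sqrt{y+d\ln(e+\nu(W)/d)}\Big).
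\]
\end{lemma}

\begin{lemma}\label{lem-overlap}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $U\sim\Po(\nu)$. Let $E$ be a random set, which may depend on $U$, that is always empty or an error set and always has $U(E)\le r$. If $s,\eta\in(0,1]$ and $0\le\gamma\le c_0s\eta^3$, then
\[
\Phi_{1+s}(\gamma\nu)\le3\exp\big((1+\eta)\gamma r+d\big).
\]
\end{lemma}

\begin{lemma}\label{lem-spread}
For every random concept, $m\,g_m(\mu)\le8\ln\big(64\,\Phi_2(2m\mu)\big)$.
\end{lemma}

From now on let $t=Q(\eps)+\lceil d/\eps\rceil$ and $B=\eps t$, so that $d\le B\le2(d+\eps Q(\eps))$. The next lemma increases the rate exponentially.

\begin{lemma}\label{lem-step}
There is an absolute constant $C_2$ such that, if $\eta\in(0,1]$, $0<h\le t$, and $n\ge m\ge C_2\eta^{-4}h\Log(n/h)$, then every distribution $\mu$ satisfies
\[
g_n(\mu)\le(1+\eta)\,g_m(\mu)+O(B/h).
\]
\end{lemma}

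\begin{proof}
Let $U\sim\Po(m\mu)$ and $r=mg_m(\mu)$. Let $c$ minimise $U(E_c)$, conditioned on $\opt(U)\le r$. Lemma~\ref{lem-overlap} applies to the set that equals the minimiser's error set on this event and is empty otherwise. So its bound holds for $c$ with $12$ in place of $3$.

Set
\[
\kappa=\frac h{8n},\qquad s=\frac1{\ln(1/\kappa)},\qquad \tau=\frac1{s\eta},\qquad a_1=(2\tau+8)\kappa,\qquad a_2=C_1\kappa,
\]
and let $\gamma_i=(e^{a_i}-1)n/m$. The hypothesis gives $h/m\le4s\eta^4/C_2$. For large $C_2$, it follows that $s\le1/4$, $a_1,a_2\le\eta$, $\gamma_1\le c_0\eta^3$, and $\gamma_2\le c_0s$. In particular $\gamma_ir\le(1+\eta)a_in\,g_m(\mu)$.

Let $V\sim\Po(n\mu)$. By~\eqref{eq-phi} and Lemma~\ref{lem-overlap},
\begin{align*}
\E\,\Phi_2(a_1V)&\le12\exp\big((1+\eta)^2a_1n\,g_m(\mu)+d\big),\\
\E\,\Phi_{1+s}(a_2V)&\le12\exp\big(4a_2n\,g_m(\mu)+d\big).
\end{align*}
With probability at least $5/8$, these two variables and $V(Z)$ are all at most $8$ times their means. With probability at least $1/2$, we have $\opt(V)\ge ng_n(\mu)$. Fix a $V$ with both properties.

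The measure $\lambda=\kappa V$ has total mass at most $h\le t$, and its non-zero entries are at least $e^{-1/s}$. Apply Lemma~\ref{lem-key} and divide by $\tau\kappa n=\tau h/8$. Since $4/\tau\le\eta$ and $1/(s\tau)=\eta$, we obtain
\[
g_n(\mu)\le\big((1+\eta)^3+2C_1\eta\big)g_m(\mu)+O(B/h).
\]
Rescaling $\eta$ by an absolute constant proves the lemma.
\end{proof}

\begin{lemma}\label{lem-fit}
Let $j,\beta$ be as in Theorem~\ref{thm-main}. There is $m_1=\Theta\big(\frac B\beta\Log^{(j+1)}\frac1\eps\big)$ such that, for every $m\ge m_1$, every distribution $\mu$ on $Z$, and every random concept,
\[
\opt(\mu)=O\Big(\beta+\frac1m\ln\Phi_2(2m\mu)\Big).
\]
\end{lemma}

\begin{proof}
For a large absolute constant $A$ and $1\le i\le j+1$, put
\[
L_i=\Log^{(j+2-i)}\frac1\eps,\qquad m_i=A\,64^iL_i\frac B\beta,\qquad h_i=\min\Big\{2^i\frac B\beta,\,t\Big\}.
\]
The $m_i$ increase, and $h_i\ge B/\beta$ because $\beta\ge\eps$. Hence, for $i\le j$,
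\[
m_i/h_i\ge A\,32^iL_i,\qquad \Log(m_{i+1}/h_i)\le\big(1+\ln(A\,64^{i+1})\big)L_i .
\]
So Lemma~\ref{lem-step} applies from $m_i$ to $m_{i+1}$ with $h=h_i$ and $\eta=2^{-i}$. We have $\prod_i(1+2^{-i})\le e$ and $\sum_{i\le j}B/h_i\le\beta+j\eps\le2\beta$. Writing $n=m_{j+1}$, we get $g_n(\mu)=O(g_{m_1}(\mu)+\beta)$.

Lemma~\ref{lem-dev} with $W=Z$ and $y=1$ holds with probability more than $1/2$. Therefore
\[
\opt(\mu)\le2g_n(\mu)+O\big((d/n)\ln(e+n/d)\big).
\]
The last term is $O(\beta)$, since $n/d\ge\Log(1/\beta)/\beta$. Lemma~\ref{lem-spread} now proves the claim for $m=m_1$. It extends to larger $m$ because $\frac1m\ln\E e^{2m\mu(E\cap E')}$ is non-decreasing in $m$.
\end{proof}

\subsection{Reduction to proper PAC learning}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $m=m_1+\ln(4/\delta)/\beta$. The classical learner draws $T\sim\Po(8mD/c_0)$. It aborts with probability at most $\delta/4$. Given $T$, define a random concept by keeping each point of $T$ with probability $1/2$ and taking the first consistent concept in a fixed order. Let $\Phi^T_2$ be the overlap function of this random concept, and put
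\[
\cK_T=\{\text{distributions }\mu\text{ on }Z:\ \Phi_2^T(2m\mu)\le12e^d/\delta\}.
\]
By~\eqref{eq-phi}, this set is compact and convex.

We claim that it usually contains $D$. Two independent subsamples of $T$ have the form $S_0+S_1$ and $S_0+S_2$, where $S_0,S_1,S_2\sim\Po(2mD/c_0)$ are independent. Given $S_0$, the two error sets are independent and identically distributed, and the first avoids $S_1$. Lemma~\ref{lem-overlap}, with $r=0$, $s=\eta=1$, and $\gamma=c_0$, gives $\E_T\Phi_2^T(2mD)\le3e^d$. So $D\in\cK_T$ with probability at least $1-\delta/4$.

By Lemma~\ref{lem-fit}, every $\mu\in\cK_T$ has $\opt(\mu)=O(\beta)$. The minimax theorem gives a distribution $\pi_T$ on $\cC$ with $\E_{g\sim\pi_T}\mu(E_g)=O(\beta)$ for all $\mu\in\cK_T$ simultaneously. The learner draws $\lceil\log_2(4/\delta)\rceil$ concepts from $\pi_T$. If $D\in\cK_T$, one of them has error $O(\beta)$ with probability at least $1-\delta/4$. Validation with $O(\ln(1/\delta)/\beta)$ further samples finds a concept with error $O(\beta)$, except with probability $\delta/4$. In total the learner uses $O(m)$ samples.
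\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-main}]
The quantum lower bound in~\eqref{eq-improper} gives $d+\ln(1/\delta)=O(\eps Q(\eps,\delta))$. Part 1 is then Theorem~\ref{thm-main} with $j=\log^*(1/\eps)$.

For part 2, let $b=\sup_{\beta\le1}\beta M(\beta)$, which is finite since $\cC$ is finite. Apply the theorem at an error where $\beta M(\beta)\ge b/2$. This shows that $b=O(d+\eps Q(\eps))$ for all sufficiently small $\eps$. Now apply it with classical error $\eps$ and a much smaller quantum error $\eps'$. Since $\eps'Q(\eps')\le b$, we get $\eps M(\eps,\delta)=O(d+b+\ln(1/\delta))=O(\eps Q(\eps,\delta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-cc}]
Validation over the whole class gives the upper bound. By~\eqref{eq-improper}, it remains to prove $\eps Q(\eps)=\Omega(d\ln(n/d))$ when $n/d$ exceeds a large constant.

Let $\lambda$ give weight $\ell=\ln(n/d)/(4C_1)\ge1$ to each point $(x,0)$, so that $\opt(\lambda)=d\ell$. A uniformly random concept has $p(S)\le(d/n)^{|S|}$ for $S\subseteq[n]\times\{0\}$. Hence
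\[
\Phi_2(10\lambda)\le\Phi_{5/4}(C_1\lambda)\le\big(1+(d/n)^{5/4}e^{C_1\ell}\big)^n\le e^d .
\]
Apply Lemma~\ref{lem-key} with $\tau=1$, $s=1/4$, and $t=Q(\eps)+\lceil\ell n\rceil$. It gives $d\ell\le16\eps Q(\eps)+32\eps\ell n+O(d)$. The middle term is at most $d\ell/2$, and the bound follows.
\end{proof}

\section{Necessity of the iterated logarithm}\label{sec-tight}

The class for Theorem~\ref{thm-tight} has $J+1$ layers. A quantum learner can either identify most of the target or move to the next layer, at a cost of $O(\eps)$ in error. On the hard distribution, a classical learner can do neither.

\subsection{The concept class}

Fix integers $J\ge2$ and $K_1\ge1$. Put $R=J^2$, $k_1=1$, and $k_{j+1}=16R\,4^{K_j}$, where for $j\ge2$
\[
\ell_j=(Rk_j)^2,\qquad \rho_j=e^{-15}\ell_j^{-2\ell_j},\qquad K_j=1+\lceil Rk_j\log_2(2/\rho_j)\rceil .
\]
Let $1/\eps$ be an integer that is at least $2^{k_{J+1}^2}$. In this section an integer $N$ tends to infinity, and these parameters stay fixed.

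The domain is a disjoint union of blocks $X_0,\dots,X_{J+1}$, with $|X_0|=1/\eps$ and $|X_j|=n_j=k_jN/\eps$ for $j\ge1$. Let $\ket{u_j}$ be the uniform unit vector on $X_j$. For $j\ge2$, fix a sum $G_j$ of $k_j$ permutation matrices on $X_j$ such that $\|G_j(\id-\dens{u_j})\|\le2\sqrt{k_j}$. Such matrices exist for every size and every degree $k_j\ge3$~\cite[Theorem 1.1]{MSS}.

Layer $j\le J$ has $2^{K_jN}$ independent random \emph{cores}. To form one, choose independently a uniformly random \emph{body} of $Rk_jN$ points in $X_j$ and a uniformly random \emph{name} of $N$ points in $X_{j+1}$. The \emph{tag} is the union of the supports of the rows of $G_{j+1}$ indexed by the name. The core is the union of the body and the tag. Bodies have density $R\eps$ in their block, and tags have density at most $\eps$. Layer $J+1$ has only the empty core.

A concept of layer $j$ is the indicator of $\Gamma\cup A\cup H$, where $\Gamma$ is a core of layer $j$, $A\subseteq X\setminus X_0$ has at most $jN$ points, and $H\subseteq X_0$ has exactly $j$ points.

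\begin{lemma}\label{lem-cores}
With probability $1-o(1)$, each layer $j\le J$ has the following properties.
\begin{enumerate}
\item Any two of its cores share at most $N$ points.
\item For every $W\subseteq X_{j+1}$ with $|W|\le4^{-K_j}n_{j+1}$, at most $2^{N+1}$ cores have at least half of their name in $W$.
\item If $j\ge2$, every $W\subseteq X_j$ with $|W|\ge\rho_jn_j$ contains a body. A uniformly random core with body in $W$ contains any given point of $W$ with probability at most $4Rk_jN/|W|$, and any given point of $X_{j+1}$ with probability at most $4\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $k=k_{j+1}$. Two bodies share more than $N/2$ points with probability at most $2^{Rk_jN}(R\eps)^{N/2}$. A given tag meets at most a $k\eps$ fraction of the rows. So two tags share more than $N/2$ points with probability at most $2^N(k\eps)^{N/(2k)}$. By the choice of $\eps$, both bounds are at most $2^{-N}4^{-K_jN}$. This proves part 1.

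In part 2 the expected count is at most $2^{K_jN}2^N(4^{-K_j})^{N/2}=2^N$. In part 3 the expected number of bodies in $W$ is at least $2^{K_jN}(\rho_j/2)^{Rk_jN}\ge2^N$. Given that its body is in $W$, a core contains a point of $W$ with probability $Rk_jN/|W|$, and a point of $X_{j+1}$ with probability between $\eps/k$ and $\eps$. All these counts are binomial. By the Chernoff bound, the required factor-$2$ estimates fail with probability doubly exponentially small in $N$. There are only exponentially many of them.
\end{proof}

Fix cores with these properties.

\subsection{The algorithm}

Below, matrices on $X_j$ act on the coordinates $(x,0)$, $x\in X_j$, and vanish on the others. The learner builds a list of cores, starting with the empty core.
\begin{enumerate}
\item Take a classical sample at rate $(J+1)N/\eps$. Let $P$ be the set of points outside $X_0$ seen with label $1$. For each $j\le J$ with $|P|>(j+1)N$, list the cores of layer $j$ that contain more than $N$ of the first $(j+1)N+1$ points of $P$.
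\item For each $j\le J$, perform the $L$-measurement at rate $8RN/\eps$, where
\[
L=G_{j+1}(\id-\dens{u_{j+1}})\big/\big(2\sqrt{k_{j+1}}\big).
\]
List the cores of layer $j$ with at least half of their name among the outcomes.
\item For each $2\le j\le J$, let $W_1$ consist of the $x\in X_j$ for which $(x,0)$ is absent from a fresh classical sample at rate $N/\eps$. Let $W_2$ consist of the $x\in W_1$ that occur exactly $\ell_j$ times in the $(\dens{u_j}-\id/\ell_j)$-measurement at rate $N/\eps$. For each $W\in\{W_1,W_2\}$ with $|W|\ge\rho_jn_j$, list $N$ independent uniformly random cores of layer $j$ with body in $W$.
\item Validate, to error $O(\eps)$, all concepts of the form $\Gamma\cup P\cup H$ with $\Gamma$ listed and $H\subseteq X_0$.
\end{enumerate}
Each measurement in step 2 has at most $16RN/\eps=4^{-K_j}n_{j+1}$ outcomes. By parts 1 and 2 of Lemma~\ref{lem-cores}, step 4 therefore has $e^{O(JN)}$ candidates. The algorithm uses $O(J^3N/\eps)$ samples.

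\subsection{The analysis}

Fix a block $X_j$ with $j\ge2$, and drop the subscript $j$ from $k,\ell,\rho,n$. Put $a_x=\sqrt{ND_{(x,0)}/\eps}$, let $\bar a$ be the mean of $a_x$ over the block, and let $b=(Rk)^{-1/2}$.

\begin{lemma}\label{lem-block}
The following hold with probability $1-o(1)$. If $\bar a>b$ and the target is in layer $j-1$, then step 2 lists its core. If $\bar a\le b$ and $j\le J$, then step 3 lists a core $\Gamma'$ of layer $j$ with $D(\Gamma'\times\{0\})=O(\eps)$.
\end{lemma}

\begin{proof}
In the first case, $a$ vanishes on the target's tag. Each point of its name therefore has mean count $8R\cdot k\bar a^2/4\ge2$ in step 2. The counts are independent, so at least half of the name is seen with probability $1-o(1)$.

In the second case, take $W=W_1$ if $\bar a\le b^2$, and $W=W_2$ otherwise. Points enter $W$ independently, with a probability $w(a_x)$. We claim that
\begin{equation}\label{eq-select}
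w(0)\ge e^{-1}\ell^{-2\ell},\qquad w(a)\ge e^{-12}w(0)\ \text{ for }a\le2\bar a,\qquad \sum_xa_x^2w(a_x)\le w(0)\,nb^2 .
\end{equation}
For $W_1$ we have $w(a)=e^{-a^2}$, and the claim follows from $a^2e^{-a^2}\le a$.

For $W_2$, the count at $x$ has mean $(\bar a-a_x/\ell)^2$. With $y=a/(\ell\bar a)$,
\[
w(0)=\frac{e^{-\bar a^2}\bar a^{2\ell}}{\ell!},\qquad
\frac{w(a)}{w(0)}=(1-y)^{2\ell}\exp\big(\bar a^2(1-(1-y)^2)-a^2\big).
\]
Here $1/\ell\le\bar a^2\le1$, which gives the first bound. If $a\le2\bar a$, then $y\le2/\ell\le1/2$ and $(1-y)^{2\ell}\ge e^{-8}$, which gives the second. Finally, $(1-y)^2\le e^{y^2-2y}$ and $\ell y^2\le a^2$ imply $w(a)\le w(0)e^{1-2a/\bar a}$. Thus $a^2w(a)\le w(0)\bar a^2$, which gives the third.

At least half of the points have $a_x\le2\bar a$. Since $w(a)\le e^{-a^2}$, both $|W|$ and $\sum_{x\in W}a_x^2$ have variance at most $n$. By~\eqref{eq-select} and Chebyshev's inequality, with probability $1-o(1)$,
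\[
|W|\ge e^{-12}w(0)n/4\ge\rho n,\qquad \sum_{x\in W}a_x^2=O(b^2|W|).
\]
By part 3 of Lemma~\ref{lem-cores}, a random core with body in $W$ has $\E\,D(\Gamma'\times\{0\})=O(Rkb^2\eps)+4\eps=O(\eps)$. One of $N$ independent choices is at most twice the mean, except with probability $2^{-N}$.
\end{proof}

We also need a bound on unseen mass. In a classical sample at rate $t$, let $U$ be the set of unseen points, and write $D(x)$ for the marginal on $X$. For a fixed $A\subseteq X$,
\begin{equation}\label{eq-unseen}
D(A\cap U)-|A\setminus U|/t\quad\text{has mean at most }0\text{ and variance at most }2|A|/t^2 .
\end{equation}
Indeed, with $v=tD(x)$, the point $x$ contributes mean $((1+v)e^{-v}-1)/t$ and variance at most $(1+v)^2e^{-v}/t^2$.

\begin{proof}[Proof of Theorem~\ref{thm-tight}]
\emph{Quantum upper bound.} Let the target be $\Gamma\cup A\cup H$ in layer $j$. All statements in this part hold with probability $1-o(1)$. If $\Gamma$ is listed, then $\Gamma\cup P\cup H$ is a concept, and its error is at most $2\eps$ by~\eqref{eq-unseen}.

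Otherwise $j\le J$, and $|P|\le(j+1)N$ by step 1. By Lemma~\ref{lem-block}, the list contains a core $\Gamma'$ of layer $j+1$ with $D(\Gamma'\times\{0\})=O(\eps)$; for $j=J$ this is the empty core. Let $H'$ be $H$ together with the lightest other point of $X_0$, which has mass at most $2\eps$. By~\eqref{eq-unseen}, the unseen positive points outside $X_0$ have mass at most $2\eps$. So $\Gamma'\cup P\cup H'$ is a concept of layer $j+1$ with error $O(\eps)$.

Thus $Q(C_3\eps,\delta)=O(J^3N/\eps)$ for large $N$, where $C_3\ge1$ is absolute.

\emph{Classical lower bound.} Let $\mu$ spread mass $1/2$ uniformly on $X_0$ and mass $1/(2J)$ uniformly on each of $X_1,\dots,X_J$. Let the target be a uniformly random core of layer 1 together with a fixed point of $X_0$. Its $\mu$-mass is at most $J\eps$. Let $D$ be $\mu$ conditioned on avoiding the target, so that all labels are $0$.

A concept of layer $J+1$ has error at least $J\eps/2$. Consider any other concept whose core is not the target's. The part of its body outside the target has density at least $(R-1)\eps$. In layer 1 this follows from part 1 of Lemma~\ref{lem-cores}, and in the other layers from the density of tags. Its error is thus at least $(R-1)\eps/(2J)\ge J\eps/4$.

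To reach error $J\eps/5$, the learner must therefore identify the core. Since $D\le\mu/(1-J\eps)$ pointwise, it succeeds with $m$ samples with probability at most $(1-J\eps)^{-m}2^{-K_1N}$. Hence $M(J\eps/5)=\Omega(K_1N/(J\eps))$.

\emph{Parameters.} Write $\eps'$ and $j$ for the parameters in the theorem, and $G=\Log^{(C'j)}(1/\eps')\ge j\ge2$. Take $1/\eps=\lceil C_3/\eps'\rceil$ and $J=\lceil10C_3j\rceil$, and let $K_1$ be a large constant times $J^4\lceil G\rceil$. Then $M(j\eps')\ge G\,Q(\eps',\delta)$. We have $K_1=O(G^5)$, and each step of the recursion for $K_i$ costs a bounded number of exponentiations. For large $C'$, the number $2^{k_{J+1}^2}$ is therefore at most the $C'j$-fold exponential of $G$, which is $1/\eps'$. So $\eps$ is admissible.
\end{proof}

\section{The largest gap at equal error}\label{sec-gap}

For Theorem~\ref{thm-gap}, we choose parameters so that a blind guess narrowly fails on a nearly uniform distribution. Near such a distribution, quantum samples locate the target. Away from it, unseen points are light enough for a guess to succeed.

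\subsection{The concept class}

Fix a small $\eps$ and let $d\to\infty$. Put $n=\lfloor(1-\sqrt\eps)d/\eps\rfloor$, so that $d/n\le(1+2\sqrt\eps)\eps\le2\eps$. The class $\cF$ contains each $d$-subset of $[n]$ independently with probability $p=\eps^{-d/10}/\binom nd$. We identify sets with their indicators. The VC dimension is at most $d$.

Call a collection of $d$-subsets a \emph{test} if it has the form $\{A:P\subseteq A\subseteq P',\ \sum_{x\in A}w_x\ge\theta\}$. By Sauer's lemma for halfspaces, there are $e^{O(n^2)}$ tests. By the Chernoff bound, we may fix $\cF$ so that every test $\cK$ satisfies
\begin{equation}\label{eq-tests}
p|\cK|/2-n^3\le|\cF\cap\cK|\le2p|\cK|+n^3 .
\end{equation}
In particular, if $\cK'\subseteq\cK$ are tests and $p|\cK|\ge e^d$, then
\begin{equation}\label{eq-ratio}
|\cF\cap\cK'|/|\cF\cap\cK|\le5|\cK'|/|\cK|+o(1).
\end{equation}

\subsection{The algorithm}

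Let $\ket u$ be the uniform superposition of the points $(x,0)$.
\begin{enumerate}
\item Perform the $(\id-\dens u)$-measurement at rate $4n$. Let $W$ be the set of $x$ for which $(x,0)$ is an outcome. If the total count of outcomes is at most $12\eps^{1/4}n$, validate the members of $\cF$ with at least $d/2$ points in $W$, and stop.
\item Take a classical sample at rate $2n$. Let $P$ be the points seen with label $1$, and $U$ the points not seen at all. If at most $e^{5d}$ members of $\cF$ contain $P$, validate them and stop.
\item Output a uniformly random $A'\in\cF$ with $P\subseteq A'\subseteq P\cup U$.
\end{enumerate}
The test in step 1 has $p|\cK|\le\eps^{-d/10}2^d(12\eps^{1/4})^{d/2}\le7^d$. So both lists have size $e^{O(d)}$, and the algorithm uses $O(d/\eps)$ samples.

\subsection{The analysis}

\begin{proof}[Proof of Theorem~\ref{thm-gap}]
\emph{Quantum upper bound.} Let $A$ be the target and $\Delta=1-\langle u|\psi_D\rangle^2$. We ignore events of probability $o(1)$. The total count in step 1 has mean $4n\Delta$, so the algorithm stops there only if $\Delta\le1/2$. In that case each $x\in A$ has mean count $4(1-\Delta)\ge2$, and the list contains $A$. The list in step 2 always contains $A$. It remains to analyse step 3, which is reached only if $\Delta>2\eps^{1/4}$.

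Let $H=\sum_x(\sqrt{D(x)}-n^{-1/2})^2$. We have $\langle u|\psi_D\rangle\ge1-H/2-\sqrt{d/n}$, so $\Delta\le H+2\sqrt{2\eps}$ and $H\ge\eps^{1/4}$. The numbers $v_x=2nD(x)$ have mean $2$. Hence $\E|U|\ge e^{-2}n$, and
\[
\E\Big[\frac{|U|}n-D(U)\Big]=\frac1{2n}\sum_x(2-v_x)(e^{-v_x}-e^{-2})=\Omega(H).
\]
The last step holds because $(2-v)(e^{-v}-e^{-2})/(\sqrt v-\sqrt2)^2$ extends to a positive continuous function on $[0,\infty]$.

The variances of $|U|/n$ and $D(U)$, and the mean of $\sum_{x\in U}D(x)^2$, are all $O(1/n)$. Together with~\eqref{eq-unseen}, this gives, for some $g=\Theta(\eps^{1/4})$ with $g\le1/2$,
\[
|U|\ge\frac n{10},\qquad \frac{D(U)}{|U|}\le\frac{1-g}n,\qquad D(A\cap U)\le\frac{|P|}{2n}+\eps^2,\qquad \sum_{x\in U}D(x)^2=o(1).
\]

Let $\cK$ be the test $P\subseteq A'\subseteq P\cup U$. It makes up at least a fraction $((|U|-d)/n)^d\ge e^{-3d}$ of the $d$-sets containing $P$. Since step 2 did not stop, \eqref{eq-tests} gives $p|\cK|\ge e^d$. For a uniform $A'\in\cK$, the variable $D(A'\cap U)$ has mean $(d-|P|)D(U)/|U|$ and variance $o(1)$. By~\eqref{eq-ratio}, for the output it exceeds this mean by at most $\eps^2$. The error of the output is therefore at most
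\[
D(A'\cap U)+D(A\cap U)\le\frac{(d-|P|)(1-g)+|P|/2}n+2\eps^2\le(1-g)(1+2\sqrt\eps)\eps+2\eps^2\le\eps .
\]

\emph{Classical lower bound.} Let $A$ be uniform in $\cF$, and let $D$ be uniform outside $A$. Take $\lfloor(n/40)\ln(1/\eps)\rfloor$ samples, and let $U\supseteq A$ be the unseen set. Each point outside $A$ is unseen with probability at least $\eps^{3/80}$, and these events are pairwise negatively correlated. So $|U|-d\ge\eps^{1/20}n$ with probability $1-o(1)$. The test $\cK$ of $d$-subsets of $U$ then has $p|\cK|\ge\eps^{-d/20}\ge e^d$.

Given the sample, $A$ is uniform in $\cF\cap\cK$. An output $A'$ with error at most $\eps$ must have $|A'\cap A|\ge d-\eps n\ge\sqrt\eps\,d$. By Markov's inequality, at most a fraction $d/(\sqrt\eps\,|U|)\le2\eps^{9/20}$ of $\cK$ meets a given $A'$ in so many points. By~\eqref{eq-ratio}, the success probability is at most $10\eps^{9/20}+o(1)<1/2$.
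\end{proof}

\appendix

\section{The spectrum of a single mode}\label{app-mode}

\begin{proof}[Proof of Lemma~\ref{lem-mode}]
We have $\sigma_0\ge\E\sigma_I=\langle0|\sigma(\lambda)\ket0\ge e^{-4\lambda}$. All other eigenvalues are at most $1/2$, so $\Pr[I\ne0]\le2(1-\E\sigma_I)\le8\lambda$.

With $R=12^4$, we claim that for all $u>0$,
\begin{equation}\label{eq-tail}
\Pr[\sigma_I\le u]\le576\,e^{4R^2\lambda}u^{3/4}.
\end{equation}
We may assume that $u\le1$ and that the probability is positive. Let $\ket\phi$ be the normalised projection of $\ket0$ onto the eigenvectors with eigenvalue at most $u$. Put
\[
f(x)=\sum_i\langle\phi|i\rangle\frac{(x\sqrt\lambda)^i}{\sqrt{i!}}=e^{x^2\lambda/2}\langle\phi\ket{\coh(x\sqrt\lambda)} .
\]
Then $|f(0)|^2=\Pr[\sigma_I\le u]$ and $\int_1^2|f|^2\le e^{4\lambda}u$.

Let $f_k$ be the Taylor polynomial of $f$ of degree $k$. By Cauchy--Schwarz, on $[1,2]$ we have $|f-f_k|^2\le\sum_{i>k}(4\lambda)^i/i!\le R^{-2k}e^{4R^2\lambda}$. Expand $f_k$ in the orthonormal polynomials $\sqrt{2i+1}\,P_i(2x-3)$ on $[1,2]$, where $P_i$ is the Legendre polynomial. Since $|P_i(-3)|\le6^i$, we get
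\[
|f(0)|\le(k+1)6^k\|f_k\|_{L^2[1,2]}\le12^ke^{2R^2\lambda}\big(\sqrt u+R^{-k}\big).
\]
The least $k\ge0$ with $R^{-k}\le\sqrt u$ has $12^k\le12u^{-1/8}$. This proves~\eqref{eq-tail}, and hence $\sigma_I>0$ almost surely.

Integrating~\eqref{eq-tail} by parts gives $\E[\sigma_I^{-1/2}\one(\sigma_I\le\lambda^4)]\le1728\,\lambda e^{4R^2\lambda}$. If $\sigma_I>\lambda^4\ge e^{-4/s}$, then $\sigma_I^{-2s}\le e^8$. As $2s\le1/2$, the expectation in the lemma is at most $8e^8\lambda+1728\,\lambda e^{4R^2\lambda}$. This is at most $e^{C_1\lambda}-1$ for a large absolute $C_1$.
\end{proof}

\section{Properties of classical samples}\label{app-classical}

The first lemma is a Poisson form of the Vapnik--Chervonenkis relative deviation bound.

\begin{proof}[Proof of Lemma~\ref{lem-dev}]
Let $U'$ be an independent copy of $U$. Suppose some $A=E_c\cap W$ has $\sqrt{\nu(A)}>\sqrt{U(A)}+2+v$. By Chebyshev's inequality, $\sqrt{U'(A)}\ge\sqrt{\nu(A)}-2$ with probability at least $1/2$. In that case $U'(A)-U(A)>v\sqrt{U(A)+U'(A)}$.

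Given $U+U'$, each point belongs to $U$ or $U'$ according to a fair coin. By Hoeffding's inequality, the last event has probability at most $e^{-v^2/2}$ for each trace of $A$ on the sample. By Sauer's lemma, the expected number of traces is at most $\sum_{i\le d}(2\nu(W))^i/i!\le e^d(1+2\nu(W)/d)^d$. So the supposition has probability at most $2e^{d-v^2/2}(1+2\nu(W)/d)^d$. Choose $v$ to make this equal to $e^{-y}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-overlap}]
Fix an event $\mathcal E$ of probability $e^{-y}$, and let $f(z)=\Pr[z\in E\mid\mathcal E]$. For $u\in(0,1)$, put $W=\{f>u\}$ and
\[
S(u)=\sum_{z\in W}\nu_zf(z)=\E[\nu(E\cap W)\mid\mathcal E]\ \ge\ u\,\nu(W).
\]
A variable with tail at most $e^{-x}$ has mean at most $1+y$ given $\mathcal E$. Squaring the bound in Lemma~\ref{lem-dev} therefore gives, for an absolute constant $A\ge1$,
\[
S(u)\le(1+\eta)r+\frac A\eta\big(y+d\ln(e+\nu(W)/d)\big).
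\]
Use $\ln(e+x)\le\ln(e+1/\kappa)+\kappa x$ with $\kappa=\eta^2u/(2A)$. The linear term contributes at most $\eta S(u)/2$. Moving it to the left gives
\[
S(u)\le(1+\eta)^2r+O(\eta^{-2})\big(y+d\ln(e/u)\big).
\]
Hence, for $\alpha\in[s/2,s]$,
\begin{equation}\label{eq-cond}
\sum_z\nu_zf(z)^{1+\alpha}=\int_0^1\alpha u^{\alpha-1}S(u)\,du\le a+\frac{bsy}2 ,
\end{equation}
where $b$ is a large absolute constant times $1/(s\eta^2)$, and $a=(1+\eta)^2r+bd$.

Put $T_i(\alpha)=\sum_{x\in Z^i}\nu_{x_1}\cdots\nu_{x_i}p(x)^{1+\alpha}$, and fix $k\ge1$. The right side of~\eqref{eq-cond} is at most $(a+bk)e^{sy/(2k)}$. Taking $\mathcal E=\{x_1,\dots,x_i\in E\}$, we obtain
\[
T_{i+1}(\alpha)\le(a+bk)\,T_i\big(\alpha-s/(2k)\big).
\]
Starting from $\alpha=s$ and applying this $k$ times gives $T_k(s)\le(a+bk)^k$.

Finally, $a+bk\le\max\{(1+\eta)a,\,2bk/\eta\}$ and $k^k\le e^kk!$. For $\gamma\le\eta/(4eb)$, it follows that
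\[
\Phi_{1+s}(\gamma\nu)=\sum_k\frac{\gamma^kT_k(s)}{k!}\le e^{(1+\eta)\gamma a}+2\le3\exp\big((1+\eta)^3\gamma r+d\big).
\]
Replacing $\eta$ by $\eta/7$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-spread}]
Let $\nu=m\mu$, let $q$ be the law of the random concept $c$, and let $U\sim\Po(\nu)$ be independent of $c$. Obtain $U'$ by deleting the points of $U$ in $E_c$. Draw $c'$ from the conditional law of $c$ given $U'$, and put $F=E_c\cap E_{c'}$. Since $E_{c'}$ avoids $U'$, we have $\opt(U)\le U(F)$. Given $c,c',U'$, the variable $U(F)$ is Poisson with mean $\nu(F)$.

Given $c$, the density of $U'$ with respect to $\Po(\nu)$ is $L_c=e^{\nu(E_c)}\one(U'(E_c)=0)$. Let $L=\E_cL_c$. The triple $(c,c',U')$ has density $L_cL_{c'}/L$ with respect to $q\otimes q\otimes\Po(\nu)$. Also $\Pr[L(U')\le1/8]\le1/8$, and the mean of $L_cL_{c'}$ under $\Po(\nu)$ is $e^{\nu(F)}$. For $u=\ln(64\,\Phi_2(2\nu))$, we get
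\[
\Pr[\nu(F)>u]\le\tfrac18+8e^{-u}\Phi_2(2\nu)=\tfrac14 .
\]
By Markov's inequality, $\Pr[\opt(U)>8u]\le1/4+1/8<1/2$.
\end{proof}

\end{document}
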